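\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\A{\mathrm{A}}\def\D{\mathrm{D}}\def\I{\mathrm{I}}
\def\B{\mathcal{B}}\def\C{\mathcal{C}}\def\G{\mathcal{G}}
\def\F{\mathcal{F}}\def\K{\mathcal{K}}
\def\H{\mathbb{H}}\def\V{\mathbb{V}}\def\X{\mathbb{X}}\def\L{\mathbb{L}}
\def\R{\mathbb{R}}\def\T{\mathbb{T}}\def\d{\mathrm{d}}
\def\y{\boldsymbol{y}}\def\z{\boldsymbol{z}}\def\w{\boldsymbol{w}}
\def\v{\boldsymbol{v}}\def\u{\boldsymbol{u}}\def\m{\boldsymbol{m}}
\def\f{\boldsymbol{f}}\def\g{\boldsymbol{g}}\def\e{\boldsymbol{e}}
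\def\h{\boldsymbol{h}}\def\M{\boldsymbol{M}}\def\W{\boldsymbol{W}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} \textsl{#2}}

\begin{document}

\title[CBF equations with a maximal monotone potential]{Sharp conditions for
the strong solvability of periodic convective Brinkman-Forchheimer equations
with a maximal monotone potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman-Forchheimer equations, maximal monotone
operators, strong solution, critical damping, blow-up}
\subjclass[2020]{35Q35, 76D03, 47H05, 35B44}

\begin{abstract}
We study the convective Brinkman-Forchheimer (CBF) inclusion
\[
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\beta|\y|^{r-1}\y+\nabla p
+\Phi(\y)\ni\f,\qquad\nabla\cdot\y=0,
\]
on $\T^d$, with $d\in\{2,3\}$, $r\ge3$, $H^2$ initial data in the domain of
$\Phi$, and forces in $W^{1,1}(0,T;L^2)$. The potential $\Phi$ is any maximal
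monotone operator whose Yosida approximations satisfy
$(-\Delta\y,\Phi_\lambda\y)\ge-\gamma(1+\|\y\|_{H^1}^2)
-\varsigma\|\Phi_\lambda\y\|_{L^2}^\theta$. Here $\theta=2$ and
$\mu\varsigma<1$, except that $\theta=\frac{4(r+1)}{3(r-1)}$ and $\varsigma$ is
arbitrary when $d=3$ and $r>5$. We prove that there is a unique global strong
solution, assuming $4\beta\mu\ge1$ when $d=r=3$. This extends a theorem of
Gautam, Kinra and Mohan, which needs a subdifferential, $\varsigma=0$ for
$d=3$, $r\ge5$, and $2\beta\mu\ge1$ for $d=r=3$. In this class of potentials
the exponent $\theta$, the bound $\mu\varsigma<1$ and the threshold
$4\beta\mu\ge1$ are all optimal. In particular, if $d=r=3$, $4\beta\mu<1$ and
$\varsigma>0$, some admissible potential produces finite-time blow-up from
smooth data. For admissible subdifferentials, in contrast, global solvability
persists for $4\beta\mu\ge1-\varepsilon_0$, with an absolute constant
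$\varepsilon_0>0$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model}
Let $\T^d=(\R/\mathbb{Z})^d$ with $d\in\{2,3\}$. We consider the CBF system
with potential
\begin{equation}\label{model}
\left\{\begin{aligned}
\partial_t\y-\mu\Delta\y+(\y\cdot\nabla)\y+\beta|\y|^{r-1}\y+\nabla p+\Phi(\y)
&\ni\f&&\text{in }\T^d\times(0,T),\\
\nabla\cdot\y&=0&&\text{in }\T^d\times(0,T),\\
\y(0)&=\y_0&&\text{in }\T^d,
\end{aligned}\right.
\end{equation}
for the velocity $\y$ and pressure $p$ of a fluid in a porous medium. The
Brinkman and Forchheimer coefficients $\mu,\beta$ are positive, and the
absorption exponent satisfies $r\ge3$ throughout. As in the main theorem of
\cite{GKM}, the Darcy coefficient is set to zero. The potential $\Phi$ is a
maximal monotone operator on the solenoidal square integrable fields. It may
represent a state constraint or a feedback law. The case $d=r=3$ is
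\emph{critical}: the damping then has the scaling of the Navier-Stokes
equations (NSE), and its strength is measured by $\beta\mu$.

\subsection{Literature survey}
Barbu and Sritharan \cite{BS} added normal cones to the NSE in order to design
invariance preserving controllers, and Lefter \cite{Le} treated more general
subdifferentials. The closest work to ours is that of Gautam, Kinra and Mohan
\cite{GKM}. They obtained a unique global strong solution of \eqref{model} when
$\Phi$ is a subdifferential, $\boldsymbol0\in\D(\Phi)$, and the Stokes operator
$\A$ and the Yosida approximations $\Phi_\lambda$ satisfy
\begin{equation}\label{old}
(\A\y,\Phi_\lambda\y)\ge-\gamma(1+\|\y\|_{L^2}^2)
-\varsigma\|\Phi_\lambda\y\|_{L^2}^2,\qquad\mu\varsigma<1.
\end{equation}
In three dimensions they also require $\varsigma=0$ if $r\ge5$, and
$2\beta\mu\ge1$ if $r=3$. Angle conditions of this kind come from the
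perturbation theory of $m$-accretive operators (cf. \cite{Br,Ok}).

The same authors later treated convex constraints with $L^2$ initial data,
assuming $2\beta\mu>1$ in the critical case \cite{GKM2}. Monotonicity of the
critical CBF operator is obtained under $2\beta\mu\ge1$ in \cite{GM,JGM} as
well. For $\Phi=0$, Hajduk and Robinson \cite{HR} proved global regularity on
$\T^3$ for $r>3$, and for $r=3$ with $4\beta\mu\ge1$. Local strong solvability
of variational inequalities of Navier-Stokes type is studied in \cite{Ka}.
Blow-up for the undamped NSE with a smooth force was recently obtained by
OpenAI; see Lei and Ren \cite{LR} for a simplified proof. That construction is
not used here. We know of no earlier result showing that the restrictions in
\cite{GKM}, or weaker forms of them, are necessary.

\subsection{Difficulties, approaches and novelties}
Theorem \ref{main} removes the two structural assumptions of \cite{GKM} on
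$\Phi$ and weakens the two additional restrictions in three dimensions.
Theorem \ref{sharp} shows that the resulting conditions are optimal.

For $d=3$ and $r\ge5$, the energy is too weak to prevent a cancellation between
the damping and the potential. We allow the power
$\frac{4(r+1)}{3(r-1)}$ of $\|\Phi_\lambda\y\|_{L^2}$ in \eqref{old}. At this
power the $H^2$ estimate is exactly critical. We close it by showing that the
approximate solutions are equicontinuous in $L^{r+1}$ and advancing in finitely
many time steps.

For $r=3$, an expansion about the midpoint of two fields shows that the CBF
operator is monotone when $4\beta\mu\ge1$. If $d=3$ and $4\beta\mu<1$, it is
not even monotone up to a multiple of the identity (Remark \ref{nonmon}).
Subdifferentials can nevertheless be handled slightly below the threshold. At
$4\beta\mu=1$, the square left over in the monotonicity identity controls the
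work of the convective term. This gives a smoothing estimate, proved with time
weights as in Brezis' theory of gradient flows \cite{Br}. We then apply
Campanato's comparison and iteration method (cf. \cite{Gi}) in the time variable
alone.

For general monotone potentials the threshold is exact. Below it, a suitable
radial inflow amplifies swirl. We take many copies of this configuration. A
skew-adjoint part of $\Phi$ rotates the swirl amplitudes at distinct
frequencies, chosen so that the amplified signals are in phase only just before
time $T$. A convex part of $\Phi$ uses the resulting short pulse to switch on
the inflow at a smaller scale. The plan of building a cascade from simple gates
is due to Tao \cite{Tao}. Amplifying a dispersed signal and then compressing it
is the principle of chirped pulse amplification \cite{SM}.

\subsection{Outline of the paper}
Section \ref{sec2} fixes the notation and states the results. Section
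\ref{sec3} contains the monotonicity and stationary estimates. The existence
theorem is proved in Section \ref{sec4} and its optimality in Section
\ref{sec5}. Section \ref{sec6} gives two applications to feedback control.

\section{Functional Settings and Preliminaries}\label{sec2}

\subsection{Function spaces}
Let $\H$ and $\V$ be the spaces of divergence-free fields in $L^2(\T^d;\R^d)$
and $H^1(\T^d;\R^d)$, with no condition on the mean. We write $(\cdot,\cdot)$
and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_p$ for the norm
of $\L^p=L^p(\T^d;\R^d)$, and $\|\y\|_\V^2=\|\y\|^2+\|\nabla\y\|^2$. The pairing
of $\X=\V\cap\L^{r+1}$ with its dual is $\langle\cdot,\cdot\rangle$. The
indicator function of a convex set $\K$ is $\I_\K$.

\subsection{Linear and bilinear operators}
The Stokes operator is $\A=-\Delta$ on $\D(\A)=\H\cap H^2$. Let $\mathcal P$ be
the Leray projection, and put
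\[
b(\y,\z,\w)=\int(\y\cdot\nabla)\z\cdot\w\,\d x,\qquad
\B(\y)=\mathcal P[(\y\cdot\nabla)\y].
\]
We have $b(\y,\z,\w)=-b(\y,\w,\z)$ on $\V$. The embedding
$H^{7/4}\subset L^\infty$ and interpolation give
\begin{equation}\label{Best}
\|\B(\y)\|\le C\|\y\|_\V^{5/4}\|\y\|_{H^2}^{3/4}.
\end{equation}

\subsection{Nonlinear operators}
Let $\C(\y)=\mathcal P(|\y|^{r-1}\y)$ and $\G=\mu\A+\B+\beta\C$. Then $\G$ maps
$\X$ to $\X'$ and $\D(\A)$ to $\H$. With $\w=\y-\z$, we have the standard
inequalities (cf. \cite{GKM})
\begin{equation}\label{Cmon}
\langle\C(\y)-\C(\z),\w\rangle\ge\frac12\int(|\y|^{r-1}+|\z|^{r-1})|\w|^2\d x
\ge2^{1-r}\|\w\|_{r+1}^{r+1}.
\end{equation}
For $\y\in\D(\A)$, integration by parts gives
$(\C(\y),\A\y)\ge\int|\y|^{r-1}|\nabla\y|^2\d x$ (see \cite{HR}). Sobolev's
inequality for $|\y|^{(r+1)/2}$ then yields
\begin{equation}\label{Sob}
\|\y\|_{3(r+1)}^{r+1}\le c\big[(\C(\y),\A\y)+\|\y\|_{r+1}^{r+1}\big].
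\end{equation}

We use the following facts from \cite[Chapter II]{Br}. A monotone operator
$\Phi\subset\H\times\H$ is maximal if and only if $\I+\Phi$ is onto. In that
case $\Phi_\lambda=\lambda^{-1}(\I-(\I+\lambda\Phi)^{-1})$ is monotone and
Lipschitz, $\Phi_\lambda\y\in\Phi(\y-\lambda\Phi_\lambda\y)$, and
$\|\Phi_\lambda\y\|\le\|\xi\|$ for all $\xi\in\Phi(\y)$. The graph of the
realization of $\Phi$ in $L^2(0,T;\H)$ is sequentially strong-weak closed. A
\emph{subdifferential} is an operator $\Phi=\partial\varphi$ with $\varphi$
proper, convex and lower semicontinuous on $\H$. Then $\Phi_\lambda$ is the
gradient of the convex $C^1$ function
$\varphi_\lambda(\y)=\inf_{\z}\{\varphi(\z)+\|\y-\z\|^2/(2\lambda)\}$.

\subsection{Main results}
We write \eqref{model} as
\begin{equation}\label{P}
\y'(t)+\G(\y(t))+\Phi(\y(t))\ni\f(t),\qquad\y(0)=\y_0.
\end{equation}
A \emph{strong solution} on $[0,T]$ is a function $\y\in W^{1,1}(0,T;\H)$ with
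$\y(0)=\y_0$ such that, for a.e. $t$, $\y(t)\in\D(\A)\cap\D(\Phi)$ and the
inclusion holds in $\H$. Consider the angle condition
\begin{equation}\label{angle}
(\A\y,\Phi_\lambda\y)\ge-\gamma(1+\|\y\|_\V^2)
-\varsigma\|\Phi_\lambda\y\|^\theta
\quad\text{for all }\y\in\D(\A),\ \lambda>0,
\end{equation}
and define
\[
\theta_*=\begin{cases}
2,&\text{if $d=2$, or if $d=3$ and $r\le5$},\\
\frac{4(r+1)}{3(r-1)},&\text{if $d=3$ and $r>5$}.
\end{cases}
\]

\begin{hypothesis}\label{hyp}
The operator $\Phi\subset\H\times\H$ is maximal monotone and satisfies
\eqref{angle} with $\theta=\theta_*$ and some $\gamma,\varsigma\ge0$. If
$\theta_*=2$, we require $\mu\varsigma<1$.
\end{hypothesis}

\begin{example}\label{ex}
Let $\Psi$ be a maximal monotone operator commuting with all translations
$\mathsf T_h$ of the torus. For $\u\in\D(\A)$,
\[
(2\u-\mathsf T_h\u-\mathsf T_{-h}\u,\Psi_\lambda\u)
=(\mathsf T_h\u-\u,\Psi_\lambda\mathsf T_h\u-\Psi_\lambda\u)\ge0.
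\]
Dividing by $|h|^2$ and letting $h\to0$ along each axis gives
$(\A\u,\Psi_\lambda\u)\ge0$. Hence, for $\y_e\in\D(\A)$, the operator
$\Phi=\Psi(\cdot-\y_e)$ satisfies
$(\A\y,\Phi_\lambda\y)\ge-\|\A\y_e\|\|\Phi_\lambda\y\|$. Since $\theta_*>1$,
Hypothesis \ref{hyp} holds for every $r$.
\end{example}

\begin{theorem}\label{main}
There is an absolute constant $\varepsilon_0\in(0,\frac12]$ with the following
property. Let $d\in\{2,3\}$, $r\ge3$, and let $\Phi$ satisfy Hypothesis
\ref{hyp}. If $d=r=3$, assume in addition that
\begin{enumerate}
\item[(a)] $4\beta\mu\ge1$, or
\item[(b)] $\Phi$ is a subdifferential and $4\beta\mu\ge1-\varepsilon_0$.
\end{enumerate}
Then for all $T>0$, $\y_0\in\D(\A)\cap\D(\Phi)$ and $\f\in W^{1,1}(0,T;\H)$,
problem \eqref{P} has exactly one strong solution, and
\begin{equation}\label{reg}
\y\in W^{1,\infty}(0,T;\H)\cap C([0,T];\V)\cap L^\infty(0,T;\D(\A))
\cap W^{1,2}(0,T;\V).
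\end{equation}
\end{theorem}

\begin{theorem}\label{sharp}
Let $T,\mu,\beta>0$. In each of the following cases there are a maximal monotone
$\Phi$ satisfying \eqref{angle} for some $\gamma$, with
$\boldsymbol0\in\D(\Phi)$, and data $\y_0\in\D(\A)\cap\D(\Phi)$,
$\f\in W^{1,1}(0,T;\H)$, such that \eqref{P} has no solution in the class
\eqref{reg}.
\begin{enumerate}
\item[(i)] $d=r=3$, $4\beta\mu<1$, $\theta=2$, and $\varsigma>0$ is arbitrary.
Here $\y_0$ is smooth and $\f\in C^\infty(\T^3\times[0,T])$. A unique strong
solution exists on $[0,T']$ for each $T'<T$, and $\|\y(t)\|_\V\to\infty$ as
$t\uparrow T$.
\item[(ii)] $d=3$, $r>5$, $\theta>\theta_*$, and $\varsigma>0$ is arbitrary.
Here $\Phi$ is a subdifferential and $\y_0=\f=\boldsymbol0$.
\item[(iii)] $d\in\{2,3\}$, $r\ge3$, $\theta=2$ and $\varsigma=1/\mu$. Here
$\Phi$ is a subdifferential and $\y_0=\boldsymbol0$.
\end{enumerate}
\end{theorem}

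\begin{remark}
1.) The class \eqref{reg} lies in $L^{r+1}(0,T;\L^{3(r+1)})$, so Theorem
\ref{main} contains the main theorem of \cite{GKM}.

2.) By Young's inequality, the operator in (iii) satisfies \eqref{angle} for all
$\theta>2$ and $\varsigma>0$. Thus $\theta_*$ is optimal for every $d\in\{2,3\}$
and $r\ge3$.

3.) We do not compute $\varepsilon_0$. We also do not determine the exact
critical threshold in the smaller classes of subdifferentials or of potentials
with $\varsigma=0$. Part (i) says nothing about blow-up for $\Phi=0$.
\end{remark}

\section{Abstract results}\label{sec3}

\begin{proposition}\label{mon}
Let $\y,\z\in\X$, $\w=\y-\z$ and $\Gamma=\langle\G(\y)-\G(\z),\w\rangle$. Then
\begin{equation}\label{mon1}
\Gamma\ge\frac\mu2\|\nabla\w\|^2+2^{1-r}\beta\|\w\|_{r+1}^{r+1}
-C\big(1+\|\y\|_4^{8/(4-d)}\big)\|\w\|^2.
\end{equation}
If $r=3$ and $\m=(\y+\z)/2$, then
\begin{equation}\label{mon2}
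\Gamma=Q(\m;\w)+\frac\beta4\|\w\|_4^4,
\end{equation}
where
\[
Q(\m;\w)=\mu\sum_{i,j}\Big\|\partial_jw_i-\frac{m_iw_j}{2\mu}\Big\|^2
+\Big(\beta-\frac1{4\mu}\Big)\big\||\m||\w|\big\|^2+2\beta\|\m\cdot\w\|^2.
\]
If $r>3$, or if $r=3$ and $4\beta\mu\ge1$, there is
$\varrho=\varrho(r,\mu,\beta)\ge0$ such that
\begin{equation}\label{mon3}
\Gamma\ge-\varrho\|\w\|^2.
\end{equation}
\end{proposition}

\begin{proof}
The convective contribution to $\Gamma$ is $-b(\w,\w,\y)$. By Ladyzhenskaya's
inequality its modulus is at most $C\|\y\|_4\|\w\|^{1-d/4}\|\w\|_\V^{1+d/4}$.
Young's inequality and \eqref{Cmon} give \eqref{mon1}.

For $r=3$ we have $b(\w,\w,\y)=b(\w,\w,\m)$ and
\[
(|\y|^2\y-|\z|^2\z)\cdot\w=|\m|^2|\w|^2+2(\m\cdot\w)^2+\tfrac14|\w|^4.
\]
Completing the square gives \eqref{mon2}, and hence \eqref{mon3} with
$\varrho=0$ if $4\beta\mu\ge1$. For $r>3$ we argue as in \cite{GKM}. The bound
$|b(\w,\w,\y)|\le\mu\|\nabla\w\|^2+\frac1{4\mu}\||\y||\w|\|^2$ and \eqref{Cmon}
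give \eqref{mon3} with
$\varrho=\sup_{s\ge0}(\frac{s^2}{4\mu}-\frac\beta2s^{r-1})$.
\end{proof}

\begin{proposition}\label{stat}
Assume Hypothesis \ref{hyp}. There is $\eta\in(0,1]$, depending only on
$d,r,\mu,\beta,\varsigma$, with the following property. If $M,K\ge0$,
$\lambda>0$ and $\y\in\D(\A)$ satisfy
\[
\|\y\|_\V+\|\y\|_{r+1}+\|\G(\y)+\Phi_\lambda\y\|\le M,\qquad
\|(|\y|-K)_+\|_{r+1}\le\eta,
\]
then $\|\A\y\|+\|\Phi_\lambda\y\|\le C(M,K)$, independently of $\lambda$.
\end{proposition}

\begin{proof}
In this proof $C$ may depend on $M,K,\gamma$, while $c$ depends only on
$d,r,\mu,\beta,\varsigma$. Put $\theta=\theta_*$, $\xi=\Phi_\lambda\y$,
$a=\|\A\y\|$ and $D=(\C(\y),\A\y)\ge0$. By \eqref{Best},
\begin{equation}\label{st1}
\mu\A\y+\beta\C(\y)+\xi=\h,\qquad\|\h\|\le C(1+a^{3/4}).
\end{equation}

\step{I}{The damping term.} We claim that
\begin{equation}\label{st2}
\|\C(\y)\|^\theta\le C+c\eta D.
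\end{equation}
For $d=2$ this follows from $\V\subset\L^{2r}$. For $d=3$, let $u=(|\y|-K)_+$.
Interpolation and \eqref{Sob} give
\[
\|\C(\y)\|\le cK^r+c\|u\|_{r+1}^{\frac{r+3}4}\|u\|_{3(r+1)}^{\frac{3(r-1)}4}
\le cK^r+c\eta\,(D+M^{r+1})^{\frac{3(r-1)}{4(r+1)}}.
\]
Since $1\le\theta\le\frac{4(r+1)}{3(r-1)}$, \eqref{st2} follows.

\step{II}{Absorption.} Testing \eqref{st1} with $\A\y$ and using \eqref{angle},
we get
\[
\mu a^2+\beta D\le C+\|\h\|a+\varsigma\|\xi\|^\theta.
\]
If $\theta<2$, then \eqref{st1} gives
$\|\xi\|^\theta\le c(a^\theta+\|\h\|^\theta+\|\C(\y)\|^\theta)$. If $\theta=2$,
testing \eqref{st1} with $\xi$ gives
$(1-\mu\varsigma)\|\xi\|^2\le C+(\|\h\|+\beta\|\C(\y)\|)\|\xi\|$, so
$\|\xi\|^2\le C+c(\|\h\|^2+\|\C(\y)\|^2)$. In both cases \eqref{st2} yields
\[
\mu a^2+\beta D\le C(1+a^p)+c\eta D\quad\text{for some }p<2.
\]
Choose $\eta$ with $c\eta\le\beta$. Then $a\le C$, and \eqref{st1} bounds $\xi$
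because $\D(\A)\subset\L^\infty$.
\end{proof}

\begin{proposition}\label{local}
Let $\Phi$ be maximal monotone, $\lambda>0$, $\y_0\in\D(\A)$ and
$\f\in W^{1,1}(0,T;\H)$. The problem
\begin{equation}\label{Pl}
\y'+\G(\y)+\Phi_\lambda\y=\f,\qquad\y(0)=\y_0,
\end{equation}
has a solution $\y_\lambda\in C^1(\mathcal I;\H)\cap C(\mathcal I;\D(\A))$.
Either $\mathcal I=[0,T]$, or $\mathcal I=[0,T_*)$ with $0<T_*\le T$ and
$\y_\lambda$ is unbounded in $\D(\A)$.
\end{proposition}

\begin{proof}
The map $\B+\beta\C+\Phi_\lambda$ is Lipschitz on bounded sets from
$\D((\I+\A)^{7/8})=\H\cap H^{7/4}$ into $\H$. The contraction principle gives a
mild solution, which continues as long as its $H^{7/4}$ norm stays bounded.
Since $\y_0\in\D(\A)$, the smoothing estimates for $e^{-\mu t\A}$ show that it
is H\"older continuous in $H^{7/4}$ on compact subsets of $\mathcal I$. Thus the
source in the linear equation for $\y'+\mu\A\y$ is the sum of a H\"older
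function and a $W^{1,1}$ function with values in $\H$. For either type of source
and initial data in $\D(\A)$, the mild solution lies in
$C^1(\H)\cap C(\D(\A))$; see \cite[Theorem 4.3.1]{Lu} and
\cite[Corollary VI.7.6]{EN}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec4}

\subsection{Energy estimates for the problem \eqref{Pl}}
Assume Hypothesis \ref{hyp}, and let $\y_0,\f$ be as in Theorem \ref{main}. Fix
$\xi_0\in\Phi(\y_0)$. For $\lambda\in(0,1]$ write $\y=\y_\lambda$ and $\v=\y'$.
Constants $C$ may depend on the data and on $T$, but not on $\lambda$ or
$t\in\mathcal I$. Since $\|\Phi_\lambda\y_0\|\le\|\xi_0\|$, we have
$\|\v(0)\|\le C$.

Test \eqref{Pl} with $\y-\y_0$. Using the monotonicity of $\Phi_\lambda$, the
bound $|b(\y,\y,\y_0)|\le\|\nabla\y_0\|\|\y\|_4^2$ and $r\ge3$, we find
\[
(\v,\y-\y_0)+\frac\mu2\|\nabla\y\|^2+\frac\beta2\|\y\|_{r+1}^{r+1}
\le C(1+\|\y-\y_0\|).
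\]
Consequently
\begin{equation}\label{en}
\sup_{\mathcal I}\|\y\|+\int_{\mathcal I}\|\y\|_{r+1}^{r+1}\d t\le C,\qquad
\|\y\|_\V^2+\|\y\|_{r+1}^{r+1}\le C(1+\|\v\|).
\end{equation}
Next subtract the equations at times $t+h$ and $t$, test with
$h^{-2}(\y(t+h)-\y(t))$, discard the nonnegative contribution of $\Phi_\lambda$,
and integrate. By \eqref{mon1}, the limit $h\to0$ gives, for $s<t$ in
$\mathcal I$,
\begin{equation}\label{dq}
\|\v(t)\|^2+\mu\int_s^t\|\nabla\v\|^2\le\|\v(s)\|^2
+\int_s^t\Big[C\big(1+\|\y\|_4^{8/(4-d)}\big)\|\v\|^2+2\|\f'\|\|\v\|\Big].
\end{equation}

\begin{proposition}\label{unif}
If $\sup_{\mathcal I}\|\v\|\le C$, then $\mathcal I=[0,T]$ and
\begin{equation}\label{bounds}
\sup_{[0,T]}\big(\|\v\|+\|\y\|_{H^2}+\|\Phi_\lambda\y\|\big)
+\int_0^T\|\nabla\v\|^2\d t\le C.
\end{equation}
The assumption holds except possibly when $d=r=3$ and $4\beta\mu<1$.
\end{proposition}

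\begin{proof}
Suppose $\|\v\|\le C$. By \eqref{en}, $\y$ is bounded in $\X$, so \eqref{dq}
bounds $\int\|\nabla\v\|^2$. Moreover $\G(\y)+\Phi_\lambda\y=\f-\v$ is bounded
in $\H$. Applying \eqref{mon1} to $\y(t)$ and $\y(s)$, we obtain
\[
\|\y(t)-\y(s)\|_{r+1}^{r+1}\le C\|\y(t)-\y(s)\|\le C|t-s|.
\]
Choose $\tau>0$, independent of $\lambda$, so that
$\|\y(t)-\y(s)\|_{r+1}\le\eta$ for $|t-s|\le\tau$. If
$\|\y(j\tau)\|_\infty\le K_j$, then $(|\y(t)|-K_j)_+\le|\y(t)-\y(j\tau)|$.
Proposition \ref{stat} therefore bounds $\|\A\y\|+\|\Phi_\lambda\y\|$ on
$[j\tau,(j+1)\tau]\cap\mathcal I$, and this provides $K_{j+1}$. Starting from
$K_0=\|\y_0\|_\infty$, at most $1+T/\tau$ steps give a bound on $\mathcal I$.
Proposition \ref{local} then gives $\mathcal I=[0,T]$.

If \eqref{mon3} holds, using it in place of \eqref{mon1} in the derivation of
\eqref{dq} gives
\[
\|\v(t)\|^2\le\|\v(0)\|^2+2\int_0^t\big(\varrho\|\v\|^2+\|\f'\|\|\v\|\big),
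\]
and Gronwall's inequality bounds $\v$. If $d=2$ and $r=3$, we use \eqref{dq}
itself, since $\int\|\y\|_4^4\le C$ by \eqref{en}.
\end{proof}

\begin{remark}\label{fixed}
The assumption $\y_0\in\D(\Phi)$ served only to bound $\Phi_\lambda\y_0$
uniformly in $\lambda$. Thus, for fixed $\lambda$, $r=3$ and $4\beta\mu=1$,
problem \eqref{Pl} is globally solvable from every point of $\D(\A)$.
\end{remark}

\subsection{Energy estimates below the monotonicity threshold}

\begin{proposition}\label{below}
There is an absolute constant $\varepsilon_0\in(0,\frac12]$ such that
$\sup_{\mathcal I}\|\v\|\le C$ whenever $d=r=3$, $\mu=1$,
$\beta=(1-\varepsilon)/4$ with $0<\varepsilon\le\varepsilon_0$, and
$\Phi=\partial\varphi$ satisfies Hypothesis \ref{hyp}.
\end{proposition}

\begin{proof}
Let $\varepsilon\le\frac12$. In this proof $c$ and $c_0$ are absolute constants.

\step{I}{The energy.} Define
\begin{gather*}
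\phi(\z)=\varphi_\lambda(\z)-\varphi(\y_0)-(\xi_0,\z-\y_0)+\tfrac12\|\xi_0\|^2,\\
E(\z)=\tfrac12\|\nabla\z\|^2+\tfrac1{16}\|\z\|_4^4+\phi(\z),\qquad
\F_\kappa=\A+\B+\kappa\C+\nabla\phi.
\end{gather*}
Since $\xi_0\in\partial\varphi(\y_0)$ and $\lambda\le1$, the convex function
$\phi$ is nonnegative, and $E(\y_0)\le C$. Equation \eqref{Pl} reads
$\y'+\F_\beta(\y)=\g$, where $\g=\f-\xi_0$. Put $F=\sup\|\g\|$. For
$\u,\z\in\D(\A)$ we have
\begin{align*}
(\B(\u),\u-\z)&=b(\u,\z,\u)\ge-\tfrac1{32}\|\u\|_4^4-8\|\nabla\z\|^2,\\
(\C(\u),\u-\z)&\ge\tfrac34\|\u\|_4^4-\tfrac{27}4\|\z\|_4^4.
\end{align*}
Together with the convexity of $\frac12\|\nabla\cdot\|^2+\phi$, these give
\begin{equation}\label{three}
(\F_\kappa(\u),\u-\z)\ge E(\u)-27E(\z),\qquad\tfrac18\le\kappa\le\tfrac14.
\end{equation}
For $t\in\mathcal I$ and $0<\tau\le t$, set $J(t,\tau)=\int_{t-\tau}^tE(\y)$.
Integrating \eqref{three} with $\u=\y$, $\z=\y_0$ and using \eqref{en}, we get
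$J(t,t)\le Ct$.

\step{II}{Smoothing at the threshold.} Fix $t$ and $\tau$, and write
$J=J(t,\tau)$. For the comparison argument we translate $[t-\tau,t]$ to
$[0,\tau]$. By Remark \ref{fixed}, the problem
\[
\z'+\F_{1/4}(\z)=\boldsymbol0,\qquad\z(0)=\y(0),
\]
has a solution on $[0,\tau]$, with $\z'\in L^2(0,\tau;\V)$. Let
\[
Q=\sum_{i,j}\|\partial_jz_i'-\tfrac12z_iz_j'\|^2+\tfrac12\|\z\cdot\z'\|^2.
\]
The time difference quotients of $\z$ converge in $L^2(\V)$, and $\z$ is
continuous with values in $\L^\infty$. Repeating the derivation of \eqref{dq}
with \eqref{mon2} therefore shows that
\begin{equation}\label{sm1}
s\mapsto\|\z'(s)\|^2+2\int_0^sQ\quad\text{is nonincreasing.}
\end{equation}
Testing the equation with $\z'$ gives
\begin{align}
\|\z'\|^2+\frac{\d}{\d s}E(\z)&=b(\z,\z',\z)
=\sum_{i,j}\int z_iz_j\big(\partial_jz_i'-\tfrac12z_iz_j'\big)\d x
+\frac12\int|\z|^2\z\cdot\z'\,\d x\notag\\
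&\le\sqrt{3/2}\,\|\z\|_4^2Q^{1/2}\le5E(\z)^{1/2}Q^{1/2}.\label{sm2}
\end{align}
Put $S=\int_0^\tau s^2E(\z(s))\d s$ and
$U(s)=\int_0^ss_1^3\|\z'(s_1)\|^2\d s_1$. Integrating \eqref{sm1} with weight
$s^4$ and \eqref{sm2} with weight $s^3$, we find
\[
s^4\|\z'(s)\|^2+2\int_0^ss_1^4Q\,\d s_1\le4U(s),\qquad
U(s)+s^3E(\z(s))\le3S+5\big(2SU(s)\big)^{1/2}.
\]
Hence
\begin{equation}\label{sm3}
s^3E(\z(s))+s^4\|\z'(s)\|^2\le cS,\qquad0\le s\le\tau.
\end{equation}

\step{III}{Comparison and iteration.} Let $\w=\y-\z$ and
$W=\sup_{[0,\tau]}\|\w\|$. We have
$\w'+\F_{1/4}(\y)-\F_{1/4}(\z)=\g+\frac\varepsilon4\C(\y)$. By \eqref{mon2},
\[
\frac12\frac{\d}{\d s}\|\w\|^2
\le\frac\varepsilon4\|\y\|_4^3\|\w\|_4-\frac1{16}\|\w\|_4^4+F\|\w\|
\le3\varepsilon E(\y)+F\|\w\|,
\]
so that
\begin{equation}\label{close}
W^2\le12\varepsilon J+4F^2\tau^2.
\end{equation}
By \eqref{three}, $E(\z)\le27E(\y)+(\z',\w)$. Multiplying by $s^2$, integrating
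and using \eqref{sm3}, we get $S\le27\tau^2J+c\tau WS^{1/2}$. Thus
$S\le c\tau^2(J+W^2)$, and \eqref{sm3} gives
\[
\tau E(\z)+\tau^2\|\z'\|^2\le c(J+W^2)\quad\text{on }[\tau/2,\tau].
\]
Exchanging the roles of $\y$ and $\z$ in \eqref{three}, we also have
\[
E(\y)\le27E(\z)+(\g-\z',\w)-\frac12\frac{\d}{\d s}\|\w\|^2.
\]
Integrate this over $[\tau-\sigma\tau,\tau]$, where $0<\sigma\le\frac12$, and use
\eqref{close}. In the original time variable the result is
\[
J(t,\sigma\tau)\le c_0(\sigma+\varepsilon)J(t,\tau)+c_0F^2\tau^2.
\]
Fix $\sigma\le\frac12$ with $4c_0\sigma^{1/4}\le1$, and let
$\varepsilon_0=\sigma$. For $\varepsilon\le\varepsilon_0$, the function
$j(\tau)=\tau^{-3/4}J(t,\tau)$ satisfies $j(\sigma\tau)\le\frac12j(\tau)+C$ and
$j(t)\le C$. Hence $j(\sigma^nt)\le C$ for all $n$. Since $J(t,\cdot)$ is
nondecreasing,
\begin{equation}\label{morrey}
J(t,\tau)\le C\tau^{3/4},\qquad0<\tau\le t,\quad t\in\mathcal I.
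\end{equation}

\step{IV}{The bound for $\v$.} Let
$e=1+E(\y)-\frac\varepsilon{16}\|\y\|_4^4$, so that
$1+\frac1{32}\|\y\|_4^4\le e\le1+E(\y)$. Testing \eqref{Pl} with $\v$ gives
$\|\v\|^2+e'=b(\y,\v,\y)+(\g,\v)$, whence
\begin{equation}\label{eprime}
\tfrac12\|\v\|^2+e'\le Ce^{1/2}(1+\|\nabla\v\|).
\end{equation}
In particular $(e^3)'\le\frac12\|\nabla\v\|^2+Ce^5$. By \eqref{dq}, the
continuous function $Z=\|\v\|^2+e^3\ge1$ satisfies
\[
Z(t)+\frac12\int_s^t\|\nabla\v\|^2\le Z(s)
+\int_s^t\big(C_1Z^{5/3}+2\|\f'\|Z^{1/2}\big),\qquad Z(0)\le C,
\]
with $C_1>0$ independent of $\lambda$.

Given $t_1\in\mathcal I$, let $R^3=\max_{[0,t_1]}Z=Z(t_0)$. To bound $R$, we may
assume $R^3>2Z(0)$ and $R^{3/2}\ge8\int_0^T\|\f'\|$. Put $\tau=(4C_1R^2)^{-1}$.
For $s\in[0,t_0]$ with $t_0-s\le\tau$, the last inequality gives
\[
\frac12R^3+\frac12\int_s^{t_0}\|\nabla\v\|^2\le Z(s)\le R^3.
\]
This excludes $s=0$, so $t_0>\tau$. All remaining integrals are over
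$[t_0-\tau,t_0]$. There $Z\ge R^3/2$, $e\le R$ and $\int\|\nabla\v\|^2\le R^3$.
By \eqref{morrey}, $\int e\le CR^{-3/2}$. With $\zeta(s)=s-t_0+\tau$, these
bounds and \eqref{eprime} give
\begin{align*}
\int\zeta e^3&\le\tau R^2\int e\le CR^{-3/2},\\
\frac12\int\zeta\|\v\|^2&\le\int e+C\tau\Big(\int e\Big)^{1/2}(\tau+R^3)^{1/2}
\le CR^{-5/4}.
\end{align*}
On the other hand $\int\zeta Z\ge\tau^2R^3/4=(64C_1^2R)^{-1}$. Thus
$R^{-1}\le CR^{-5/4}$, and $R\le C$.
\end{proof}

\subsection{Uniqueness}

\begin{proposition}\label{unique}
Let $\Phi$ be monotone. If \eqref{P} has a strong solution
$\y\in L^\infty(0,T;\V)$, then it has no other strong solution on $[0,T]$.
\end{proposition}

\begin{proof}
Let $\z$ be a strong solution. Since $\V\subset\L^4$, \eqref{mon1} gives
$\frac{\d}{\d t}\|\y-\z\|^2\le C\|\y-\z\|^2$ a.e. Gronwall's inequality yields
$\z=\y$.
\end{proof}

\subsection{Passing to the limit and conclusion of the proof}
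In case (b) we may assume $\mu=1$. Indeed, the substitution
$\y(t)=\mu\widehat\y(\mu t)$ replaces $(\mu,\beta,\varsigma)$ by
$(1,\beta\mu,\mu\varsigma)$ and $\Phi$ by the subdifferential
$\mu^{-2}\Phi(\mu\,\cdot)$. Propositions \ref{unif} and \ref{below} now give
\eqref{bounds} in every case of Theorem \ref{main}.

By the Arzel\`a-Ascoli theorem, $\y_\lambda\to\y$ in $C([0,T];H^{7/4})$ along a
sequence $\lambda\to0$, and $\y$ belongs to the class \eqref{reg}. Hence
$\B(\y_\lambda)\to\B(\y)$ and $\C(\y_\lambda)\to\C(\y)$ in $C([0,T];\H)$. Along
a subsequence, $\y_\lambda'\rightharpoonup\y'$,
$\A\y_\lambda\rightharpoonup\A\y$ and $\Phi_\lambda\y_\lambda\rightharpoonup\xi$
in $L^2(0,T;\H)$. Therefore $\y'+\G(\y)+\xi=\f$. Since
$\y_\lambda-\lambda\Phi_\lambda\y_\lambda\to\y$ strongly, closedness of the
graph gives $\xi(t)\in\Phi(\y(t))$ a.e. Uniqueness follows from Proposition
\ref{unique}.\qed

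\section{Proof of Theorem \ref{sharp}}\label{sec5}

In all three constructions we verify the angle condition as follows.

\begin{lemma}\label{crit}
Let $\Phi$ be maximal monotone with $\D(\Phi)\subset\D(\A)$. If
$\|\A\z\|\|\xi\|\le\gamma+\varsigma\|\xi\|^\theta$ whenever $\xi\in\Phi(\z)$,
then \eqref{angle} holds, even without the term $\|\y\|_\V^2$.
\end{lemma}

\begin{proof}
Let $\y\in\D(\A)$, $\xi=\Phi_\lambda\y$ and $\z=\y-\lambda\xi$. Then
$\xi\in\Phi(\z)$, so $\z$ and $\xi$ lie in $\D(\A)$. Hence
$(\A\y,\xi)=(\A\z,\xi)+\lambda\|\nabla\xi\|^2\ge-\|\A\z\|\|\xi\|$.
\end{proof}

\subsection{Blow-up for $4\beta\mu<1$: proof of (i)}
The construction has six steps.

\step{I}{An inflow that amplifies swirl.} In this step integrals are over
$\R^3$, with cylindrical coordinates $(R,\vartheta,x_3)$. For
$\chi,\psi\in C_c^\infty((0,\infty)\times\R)$, the fields
\[
\w=\chi(R,x_3)\e_\vartheta,\qquad
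\m=R^{-1}(-\partial_3\psi\,\e_R+\partial_R\psi\,\e_3)
\]
are smooth, compactly supported and divergence-free. Choose $\psi=x_3/(2\beta)$
near the support of $\chi$. There $\m=-\e_R/(2\beta R)$ and
$(\w\cdot\nabla)\m=-\w/(2\beta R^2)$. Since
$|\nabla\w|^2=|\nabla\chi|^2+\chi^2/R^2$,
\begin{equation}\label{cell}
\mu\|\nabla\w\|^2+b(\w,\m,\w)+\beta\big\||\m||\w|\big\|^2
=\mu\int|\nabla\chi|^2\d x-\Big(\frac1{4\beta}-\mu\Big)\int\frac{\chi^2}{R^2}\d x.
\end{equation}
Take $\chi=\chi_0(L^{-1}\log R)\chi_0(x_3)$ with $0\ne\chi_0\in C_c^\infty(-2,-1)$.
As $L\to\infty$, the first integral on the right stays bounded, while the second
is a positive multiple of $L$. Fix $L$ so that \eqref{cell} is negative.

Under $\u\mapsto N\u(N\cdot)$, every term on the left of \eqref{cell} is
multiplied by $N$. We may thus assume that $\m,\w$ are supported in the unit
ball. Write the left side as $-\ell\|\w\|^2$ with $\ell>0$, and multiply $\w$ by
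a constant so that $\beta\|\w\|_4^4=\ell\|\w\|^2/8$. The fields $\m$, $\Delta\m$
and $(\m\cdot\nabla)\m$ are pointwise orthogonal to $\w$. Hence, for real $a,q$,
\begin{equation}\label{gain}
\langle\G(a\m+q\w),\w\rangle=-\ell\|\w\|^2\big(q-\tfrac18q^3\big)
\quad\text{if $a=1$ or $q=0$.}
\end{equation}
The function $\mathsf p(a,q)=\langle\G(a\m+q\w),\m\rangle$ is a polynomial, and
$\mathsf p(a,0)=\mu a\|\nabla\m\|^2+\beta a^3\|\m\|_4^4$. Let $P$ be the maximum
of $|\mathsf p|$ on $[0,1]\times[-2,2]$.

\step{II}{The scales.} Put $\delta=1/256$ and
\begin{gather*}
N_k=(k!)^6,\qquad n_k=k^{10},\qquad\omega_k=\ell N_k^2,\qquad
\Omega_k=n_k\omega_k,\qquad\omega_{k,j}=\Omega_k+j\omega_k,\\
\tau_{k+1}=\frac1{48\Omega_k},\qquad\rho_k^2=\frac{n_k\|\w\|^2}{N_k},\qquad
\Pi_k=\delta\Omega_k\rho_k^2,
\end{gather*}
where $1\le j\le n_k$. Let $k_0$ be large. The constants $c,C>0$ below do not
depend on $k$ or $k_0$. Since $\sum n_k/N_k<\infty$, we can choose pairwise
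disjoint balls in $\T^3$ with centres $x_{k,l}$ and radii $1/N_k$, for
$k\ge k_0$ and $1\le l\le2n_k$. Let $\w_{k,l}=N_k\w(N_k(\cdot-x_{k,l}))$, and
define $\m_{k,l}$ likewise. For $q\in\mathbb C^{n_k}$ set
\begin{gather*}
\M_k=\sum_{l=1}^{2n_k}\m_{k,l},\qquad
\W_k(q)=\sum_{j=1}^{n_k}\big(\operatorname{Re}q_j\,\w_{k,2j-1}
+\operatorname{Im}q_j\,\w_{k,2j}\big),\\
|q|_k^2=\frac1{n_k}\sum_j|q_j|^2,\qquad
[q]=\frac1{n_k}\sum_j\operatorname{Re}q_j.
\end{gather*}
Then $\|\W_k(q)\|=\rho_k|q|_k$ and $\|\M_k\|=c\rho_k$. For both kinds of field,
$\|\A\u\|\le CN_k^2\|\u\|$. Direct computation gives
\begin{equation}\label{ratios}
\omega_k\tau_k\ge\frac{k^2}{48},\qquad
\frac{\rho_{k+1}}{\rho_k}\le\frac C{k^3},\qquad
\frac{n_{k+1}N_{k+1}}{\Pi_k}\le\frac C{k^4},\qquad
\frac{N_{k+1}^2\rho_{k+1}}{\Omega_k\rho_k}\le\frac Ck.
\end{equation}
We can therefore take $k_0$ so large that, for $k\ge k_0-1$,
\begin{equation}\label{large}
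2Pn_{k+1}N_{k+1}\le\frac{\Pi_k}{16},\quad
\|\M_{k+1}\|^2\le\frac{\tau_{k+1}\Pi_k}{16},\quad
\frac{8\pi}{\Omega_k}\le\tau_k<T,\quad e^{4\pi/n_k}\le\frac4\pi.
\end{equation}

\step{III}{The potential.} The finite-dimensional spaces
\[
Y_{k_0-1}=\R\M_{k_0},\qquad
Y_k=\W_k(\mathbb C^{n_k})\oplus\R\M_{k+1}\quad(k\ge k_0)
\]
are mutually orthogonal in $\H$. For $k\ge k_0$ and
$\z_k=\W_k(q)+a\M_{k+1}$, define
\[
\varphi^k(\z_k)=\Pi_k\Big([q]-\frac12-\frac a4\Big)_++\frac{\Pi_k}8a
+\I_{[0,1]}(a),\qquad S^k\z_k=\W_k\big((-i\omega_{k,j}q_j)_j\big).
\]
The map $S^k$ is skew-adjoint, so $\Phi^k=S^k+\partial\varphi^k$ is maximal
monotone on $Y_k$. Explicitly, let $\W_k(\pi)$ be the component of
$\xi_k\in Y_k$ in $\W_k(\mathbb C^{n_k})$. Then $\xi_k\in\Phi^k(\z_k)$ means that
\begin{equation}\label{graph}
\pi_j=-i\omega_{k,j}q_j+\delta\Omega_k\sigma,\qquad
(\xi_k,\M_{k+1})=\Pi_k\Big(\frac18-\frac\sigma4\Big)+\nu,
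\end{equation}
for some $\nu\in\partial\I_{[0,1]}(a)$ and $\sigma\in[0,1]$, where $\sigma=0$ if
$[q]<\frac12+\frac a4$ and $\sigma=1$ if $[q]>\frac12+\frac a4$. On $Y_{k_0-1}$
we define $\Phi^{k_0-1}$ by the second relation in \eqref{graph} with
$\sigma=1$.

Let $Y$ be the closed sum of the $Y_k$. Let $\Phi$ consist of the pairs
$(\z,\xi)\in Y\times\H$ whose projections onto $Y_k$ satisfy
$\xi_k\in\Phi^k(\z_k)$ for all $k$. This operator is monotone. For $k\ge k_0$ we
have $\boldsymbol0\in\Phi^k(\boldsymbol0)$, so $(\I+\Phi^k)^{-1}$ does not
increase norms. We can thus solve $\z+\Phi(\z)\ni\g$ block by block for every
$\g\in\H$. Hence $\Phi$ is maximal monotone, and $\boldsymbol0\in\D(\Phi)$.

We claim that
\begin{equation}\label{block}
\|\A\z_k\|\le Ck^{-1}\|\xi_k\|\qquad(k\ge k_0,\ \xi_k\in\Phi^k(\z_k)).
\end{equation}
If $\sigma>0$, then $|q|_k\ge[q]\ge\frac12$. So $\sigma\le2|q|_k$ in all cases,
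and \eqref{graph} gives $\|\xi_k\|\ge\frac12\Omega_k\rho_k|q|_k$. Therefore
$\|\A\W_k(q)\|\le Cn_k^{-1}\|\xi_k\|$. Now suppose $a>0$, so that $\nu\ge0$. If
$\sigma>0$, then $\|\xi_k\|\ge\frac14\Omega_k\rho_k$. If $\sigma=0$, then
$\|\xi_k\|\ge\Pi_k/(8\|\M_{k+1}\|)\ge c\,\Omega_k\rho_k$. In either case the last
bound in \eqref{ratios} gives $\|a\A\M_{k+1}\|\le Ck^{-1}\|\xi_k\|$. This proves
\eqref{block}.

Summing and using the Cauchy-Schwarz inequality, we get
$\D(\Phi)\subset\D(\A)$ and
\[
\|\A\z\|\le\|\A\M_{k_0}\|+Ck_0^{-1/2}\|\xi\|\qquad(\xi\in\Phi(\z)).
\]
Fix $k_0$ so that also $Ck_0^{-1/2}\le\varsigma/2$. Lemma \ref{crit} gives
\eqref{angle} with $\theta=2$.

\step{IV}{The pulses and the force.} Fix $k\ge k_0$. For $q\in\mathbb C$ let
$q^{[3]}=(\operatorname{Re}q)^3+i(\operatorname{Im}q)^3$. This map is monotone,
and $|q^{[3]}|\le|q|^3$. Solve, backwards in time,
\begin{equation}\label{free}
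u_j'=(\omega_k+i\omega_{k,j})u_j-\tfrac18\omega_ku_j^{[3]},\qquad u_j(T)=1.
\end{equation}
We have $|u_j|'\ge\omega_k(1-|u_j|^2/8)|u_j|$. This and Duhamel's formula give,
for all $h\ge0$,
\[
|u_j(T-h)|\le e^{-\omega_kh/2},\qquad
\big|u_j(T-h)-e^{-(\omega_k+i\omega_{k,j})h}\big|\le\tfrac18.
\]
For $4\pi/\Omega_k\le h\le\pi/\omega_k$, summing a geometric series gives
\[
\Big|\frac1{n_k}\sum_je^{-i\omega_{k,j}h}\Big|
\le\frac1{n_k\sin(\omega_kh/2)}\le\frac\pi{\Omega_kh}\le\frac14.
\]
For $h\ge\pi/\omega_k$ we have $|u_j(T-h)|\le e^{-\pi/2}<\frac38$. Finally
$|u_j'|\le3\Omega_k$. Thus
\begin{equation}\label{pulse}
[u(t)]\le\tfrac38\ \text{ for }t\le T-4\pi/\Omega_k,\qquad
[u(t)]\ge\tfrac78\ \text{ for }T-2\tau_{k+1}\le t\le T.
\end{equation}

Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$
on $[1,\infty)$. Put $\zeta_k(t)=\zeta((T-t)/\tau_k)$. Then $\zeta_ku_j$
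satisfies the differential equation in \eqref{free} with the additional source
\[
g_{k,j}=\zeta_k'u_j+\tfrac18\omega_k(\zeta_k^3-\zeta_k)u_j^{[3]}.
\]
Set $\f=\sum_{k\ge k_0}\W_k(g_k)$. The source $g_k$ is supported where
$\tau_k/2\le T-t\le\tau_k$, and there $|u_j|\le e^{-k^2/192}$ by \eqref{ratios}.
Equation \eqref{free} gives $|\partial_t^lu_j|\le C_l\Omega_k^l|u_j|$, and
$\tau_k^{-1}\le\Omega_k\le CN_k^3$. Hence
\[
\|\W_k(g_k)\|_{C^l(\T^3\times[0,T])}\le C_lN_k^{3l+4}e^{-k^2/192}.
\]
Since $\log N_k\le6k\log k$, these bounds are summable, and
$\f\in C^\infty(\T^3\times[0,T])$.

\step{V}{One stage of the cascade.} For $k\ge k_0$, consider on $[0,T]$ the
system
\begin{equation}\label{stage}
\begin{aligned}
q_j'&=(\omega_k+i\omega_{k,j})q_j-\tfrac18\omega_kq_j^{[3]}
-\delta\Omega_k\sigma+g_{k,j},\\
\|\M_{k+1}\|^2a'&=-2n_{k+1}N_{k+1}\mathsf p(a,0)
+\Pi_k\big(\tfrac\sigma4-\tfrac18\big)-\nu,
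\end{aligned}
\end{equation}
with zero initial data and $\sigma,\nu$ as in \eqref{graph}. This is an
evolution in $Y_k$ with smooth forcing, governed by an operator that becomes
maximal monotone after adding $\omega_k\I$. Its initial point lies in the
domain, so it has a unique Lipschitz solution \cite[Theorem 3.17]{Br}. Call it
$(q_k,a_{k+1})$. We claim that
\begin{equation}\label{switch}
\begin{gathered}
(q_k,a_{k+1})=0\ \text{ on }[0,T-\tau_k],\qquad|q_{k,j}|\le2\ \text{ on }[0,T],\\
a_{k+1}=\sigma=1\ \text{ on }[T-\tau_{k+1},T].
\end{gathered}
\end{equation}

By \eqref{pulse}, up to time $T-4\pi/\Omega_k$ the solution is $(\zeta_ku,0)$,
with $\sigma=0$ and $\nu=-\Pi_k/8$. From that time on, $\zeta_k=1$ and $g_k=0$
by \eqref{large}. Monotonicity of the cubic term then gives
$|q_j-u_j|'\le\omega_k|q_j-u_j|+\delta\Omega_k$. Consequently
\[
|q_j-u_j|\le4\pi\delta e^{4\pi/n_k}\le\tfrac1{16}
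\quad\text{on }[T-4\pi/\Omega_k,T].
\]
This proves the first two claims. On $[T-2\tau_{k+1},T]$ it also gives
$[q]\ge\frac{13}{16}>\frac34$, so $\sigma=1$ there. At a.e. time in this
interval with $a<1$ we have $\nu\le0$, and \eqref{large} yields
$a'\ge1/\tau_{k+1}$. So $a$ reaches $1$ by time $T-\tau_{k+1}$ and stays there.
This proves \eqref{switch}.

\step{VI}{The solution.} Put $a_{k_0}\equiv1$ and
\[
\y(t)=\sum_{k\ge k_0}\big(a_k(t)\M_k+\W_k(q_k(t))\big),\qquad
\xi=\f-\y'-\G(\y).
\]
By \eqref{switch}, $\y(0)=\M_{k_0}\in\D(\Phi)$, and the sum is finite on each
$[0,T']$ with $T'<T$. We check \eqref{graph} for a.e. $t$.

By \eqref{switch}, $q_k\ne0$ only when $a_k=1$. The balls are disjoint, so
\eqref{gain} and scaling show that the $\W_k$ coordinates of $\G(\y)$ are
$-\omega_k(q_{k,j}-\frac18q_{k,j}^{[3]})$. The first equation in \eqref{stage}
is then the first relation in \eqref{graph}.

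For $t<T-\tau_{k+1}$ we have $q_{k+1}=0$, so
$(\G(\y),\M_{k+1})=2n_{k+1}N_{k+1}\mathsf p(a_{k+1},0)$. The second equation in
\eqref{stage} is then the second relation in \eqref{graph}. For
$t>T-\tau_{k+1}$ we have $a_{k+1}=\sigma=1$, and \eqref{large} gives
\[
(\xi,\M_{k+1})=-(\G(\y),\M_{k+1})\ge-2Pn_{k+1}N_{k+1}\ge-\Pi_k/16.
\]
So the second relation holds with some $\nu\ge0$, which is admissible at $a=1$.
This last argument also covers $k=k_0-1$ at all times.

Thus $\y$ is a strong solution on every $[0,T']$, $T'<T$, and it is unique by
Proposition \ref{unique}. For $T-\tau_k\le t<T$, the pointwise orthogonality of
$\m$ and $\w$ gives
\[
\|\y(t)\|_4^4\ge\|\M_k\|_4^4=2n_kN_k\|\m\|_4^4.
\]
Since $\V\subset\L^4$, we conclude that $\|\y(t)\|_\V\to\infty$ as
$t\uparrow T$.\qed

\subsection{Optimality of the exponent: proof of (ii)}
We build a potential that drives the flow to an unbounded field.

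\step{I}{A singular target.} At $\sigma=3/(r+1)$ the quotient
$p=\frac{\sigma+1/2}{\sigma r-3/2}$ equals $\theta_*-1$. Fix
$\sigma\in(\frac3{2r},\frac3{r+1})$ with $p<\theta-1$. Since $r>5$, we have
$\sigma<\frac12$. Let $\u\ne\boldsymbol0$ be smooth, divergence-free and
supported in the unit ball. For $k\ge1$ put
\[
N_k=L^k,\qquad\u_k=N_k^\sigma\u(N_k(\cdot-x_k)),\qquad
E_k=\mu\|\nabla\u_k\|^2+\beta\|\u_k\|_{r+1}^{r+1}.
\]
The two terms of $E_k$ are multiples of $N_k^{2\sigma-1}$ and
$N_k^{\sigma(r+1)-3}$, and both exponents are negative. Choose $L$ large and the
points $x_k$ so that $E_{k+1}\le E_k/4$ and the supports are disjoint in $\T^3$.
Define
\[
\v_k=2\u_{k+1}-\u_k,\qquad\K=\Big\{\sum_{k\ge1}t_k\v_k:0\le t_k\le1\Big\},\qquad
\y^*=\sum_{k\ge1}\v_k=-\u_1+\sum_{k\ge2}\u_k.
\]
Since $\sum\|\u_k\|_\X<\infty$, the convex set $\K$ is compact in $\X$, and the
topologies of $\X$ and $\H$ agree on it. The field $\y^*\in\K$ is unbounded, so
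$\y^*\notin\D(\A)$. Let $\g=-2E_1\|\u_1\|^{-2}\u_1$ and
$\mathcal L=\g-\G(\y^*)\in\X'$. Disjointness of the supports gives
$\langle\mathcal L,\u_k\rangle=-E_k$ for all $k$. Hence
\[
\langle\mathcal L,\v_k\rangle=E_k-2E_{k+1}\ge E_k/2.
\]

\step{II}{The potential.} Let $R$ be the diameter of $\K$ in $\H$, and put
$\kappa=\varrho R+\|\g\|+2R/T$, with $\varrho$ from \eqref{mon3}. Let
$\Phi=\partial\varphi$, where
\[
\varphi(\z)=\langle\mathcal L,\z\rangle+\kappa\|\z-\y^*\|\ \text{ on }\K,\qquad
\varphi=+\infty\ \text{ elsewhere}.
\]
We have $\varphi\ge\kappa\|\cdot-\y^*\|$ with equality at $\boldsymbol0$, so
$\boldsymbol0\in\D(\Phi)$. Suppose $\xi\in\Phi(\z)$, $\z=\sum t_k\v_k$ and
$t_k>0$. Comparing $\varphi(\z)$ with $\varphi(\z-t_k\v_k)$ gives
\[
\|\xi\|+\kappa\ge\frac{E_k}{2\|\v_k\|}\ge cN_k^{\sigma r-3/2}.
\]
Thus only finitely many $t_k$ are nonzero. Since
$\|\A\v_k\|\le CN_k^{\sigma+1/2}$, summing a geometric series gives
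$\|\A\z\|\le C(1+\|\xi\|)^p$. As $p+1<\theta$, Lemma \ref{crit} applies for every
$\varsigma>0$.

\step{III}{Nonexistence.} Suppose $\y$ is a strong solution with
$\y_0=\f=\boldsymbol0$. Let $\xi=-\y'-\G(\y)$ and $\w=\y-\y^*$. Then
\[
(\xi,\w)\ge\varphi(\y)-\varphi(\y^*)=\langle\mathcal L,\w\rangle+\kappa\|\w\|.
\]
By \eqref{mon3} and $\|\w\|\le R$,
\[
\frac12\frac{\d}{\d t}\|\w\|^2\le(\varrho\|\w\|+\|\g\|-\kappa)\|\w\|
\le-\frac{2R}T\|\w\|.
\]
Hence $\y(t)=\y^*\notin\D(\A)$ on $[T/2,T]$, a contradiction.\qed

\subsection{Optimality of the constant: proof of (iii)}
Let $\delta_k=2^{-k-1}$ and $\alpha_k=1-2\delta_k$ for $k\ge1$, and let
$\alpha_0=0$. Consider the orthonormal shear flows
$\u_k=\sqrt2\sin(2\pi N_kx_1)\e_2$, which satisfy $\A\u_k=\Lambda_k\u_k$. Choose
the positive integers $N_k$ so that
$q_k:=\Lambda_k/\Lambda_{k+1}\le\delta_k\delta_{k+1}/4$. Let $\mathcal R$ be the
symmetric operator that vanishes on the orthogonal complement of the $\u_k$ and
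has the tridiagonal matrix
\[
\mathcal R_{kk}=\frac{\delta_k}{\mu\Lambda_k},\qquad
\mathcal R_{k,k+1}=\mathcal R_{k+1,k}=\frac{\alpha_k}{\mu\Lambda_{k+1}}.
\]
The entries are summable, and
$4\mathcal R_{k,k+1}^2\le\mathcal R_{kk}\mathcal R_{k+1,k+1}$. So the quadratic
form of this matrix is nonnegative on all bounded sequences. Let
$\Phi=\mathcal R^{-1}$ in the sense of graphs. It is the subdifferential of the
convex conjugate of $\xi\mapsto\frac12(\mathcal R\xi,\xi)$, and
$\boldsymbol0\in\D(\Phi)$. In coordinates,
\begin{equation}\label{matrix}
\mu\Lambda_k(\mathcal R\xi)_k
=\alpha_{k-1}\xi_{k-1}+\delta_k\xi_k+\alpha_kq_k\xi_{k+1}.
\end{equation}
All row and column sums in \eqref{matrix} are at most $1$. By Schur's test,
$\mu\|\A\mathcal R\xi\|\le\|\xi\|$. Lemma \ref{crit} gives \eqref{angle} with
$\gamma=0$, $\theta=2$ and $\varsigma=1/\mu$.

Apply the matrix to the bounded sequence $\xi_k^*=(-1)^k$, and set
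$\y^*=\mathcal R\xi^*$. By \eqref{matrix}, $\mu\Lambda_ky_k^*+\xi_k^*=g_k$ with
$g_k=O(2^{-k})$. Thus $\g=\sum g_k\u_k\in\H$ and $\y^*\in\V\cap\L^\infty$, but
$\y^*\notin\D(\A)$. Let
\[
\y_0=\boldsymbol0,\qquad\f(t)=\y^*+t\g+\beta t^r\C(\y^*).
\]
Suppose $\y$ is a strong solution, and let $\xi=\f-\y'-\G(\y)$. Then
$\y=\mathcal R\xi$ is a shear flow, so $\B(\y)=\boldsymbol0$. The difference
$\w=\y-t\y^*=\mathcal R(\xi-t\xi^*)$ satisfies
\[
\frac12\frac{\d}{\d t}\|\w\|^2=-\mu\|\nabla\w\|^2-\beta(\C(\y)-\C(t\y^*),\w)
-\sum_k(\xi_k-t\xi_k^*)w_k\le0.
\]
Therefore $\y(t)=t\y^*\notin\D(\A)$ for $t>0$, a contradiction.\qed

\section{Applications}\label{sec6}

\subsection{Flow invariance preserving feedback controllers}
Following the approach of \cite{BS,GKM}, we look for a control $\mathbf U$ in
$\y'+\G(\y)=\f+\mathbf U$ that keeps the flow in
\[
\K=\{\y\in\H:|\y(x)-\y_e(x)|\le\varpi\ \text{a.e.}\},\qquad
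\y_e\in\D(\A),\ \varpi>0.
\]
By Example \ref{ex}, $\Phi=\partial\I_\K$ satisfies Hypothesis \ref{hyp}. Let
$r\ge3$, with $4\beta\mu\ge1-\varepsilon_0$ if $d=r=3$. For
$\y_0\in\D(\A)\cap\K$ and $\f\in W^{1,1}(0,T;\H)$, Theorem \ref{main} gives a
feedback $\mathbf U(t)\in-\partial\I_\K(\y(t))$ in $L^\infty(0,T;\H)$. The
trajectory lies in the class \eqref{reg} and stays in $\K$.

If $\varpi<\|\y_e-\int\y_e\,\d x\|_\infty$, this potential does not satisfy
\eqref{old} with $\varsigma=0$. Otherwise, letting $\lambda\to0$ would give
$(\A\y,\y-\mathrm P_\K\y)\ge0$, where $\mathrm P_\K$ is the projection onto
$\K$. Then $e^{-t\A}\y_e$ would remain in $\K$, and so would its limit
$\int\y_e\,\d x$, which is false.

\subsection{Admissible controls for the time optimal problem}
Let $r=3$, $4\beta\mu\ge1$, $\f=\boldsymbol0$, $\y_0,\y_1\in\D(\A)$ and
$\kappa>\|\G(\y_1)\|$. By Example \ref{ex}, Theorem \ref{main} applies to the
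sign feedback $\Phi=\kappa\,\partial\|\cdot-\y_1\|$ used in \cite{GKM}. By
\eqref{mon2},
\[
\frac12\frac{\d}{\d t}\|\y-\y_1\|^2\le-(\kappa-\|\G(\y_1)\|)\|\y-\y_1\|.
\]
Hence a control with $\|\mathbf U(t)\|\le\kappa$ steers $\y_0$ to $\y_1$ in time
at most $\|\y_0-\y_1\|/(\kappa-\|\G(\y_1)\|)$.

\end{document}
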